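# Nonparametric Regression Based on Concomitants: A Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

**Abstract**

Johnston (1979) asserts, in two steps, that Yang's regression estimate is uniformly equivalent to an unnormalized kernel estimate. Under his hypotheses, together with two conditions used tacitly in his proof (a continuous kernel, and a bandwidth $o(1/\log n)$), the first step is true. The second is false unless the regression function vanishes on the interval considered. One short argument proves the first step and a corrected second step under weaker hypotheses. Under further smoothness and moment conditions we derive the corrected limit laws.

*Key Words and Phrases:* Regression, concomitants of order statistics, summation by parts, maximal deviation.

## 1. Introduction.

Let $(X_i,Y_i)$, $1\le i\le n$, be independent copies of $(X,Y)$, where $X$ has a continuous distribution function $F$. Write $F_n$ for the empirical distribution function of the $X_i$, and $Y_{[i:n]}$ for the response paired with the $i$-th smallest of them. For a kernel $K$ and a bandwidth $\varepsilon=\varepsilon_n\to0$, Yang's (1977, 1981) estimate of $m(u)=E[Y\mid X=u]$ is

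$$M_n(u)=\frac1{n\varepsilon}\sum_{i=1}^n Y_{[i:n]}\,K\Big(\frac{i/n-F_n(u)}{\varepsilon}\Big).$$

Fix $a,b$ with $0<F(a)<F(b)<1$, and put $\kappa=\int K^2$ and $s(u)=E[Y^2\mid X=u]$. Johnston (1979) states two limit laws. For $\varepsilon=n^{-\delta}$ and suitable $d_n$, the first is

$$P\Big\{(2\delta\log n)^{1/2}\Big[\sup_{a\le u\le b}\frac{(n\varepsilon)^{1/2}|M_n(u)-m(u)|}{(\kappa s(u))^{1/2}}-d_n\Big]\le x\Big\}\to e^{-2e^{-x}}.\tag{1.1}$$

The second is

$$(n\varepsilon)^{1/2}[M_n(u)-m(u)]\xrightarrow{L}N(0,\kappa s(u)).\tag{1.2}$$

He derives both from his main result, Lemma 2.1, according to which

$$(n\varepsilon\log n)^{1/2}\sup_{a\le u\le b}|M_n(u)-M_n^{**}(u)|\xrightarrow{P}0.\tag{1.3}$$

Here and below,

$$M_n^{**}(u)=\frac1{n\varepsilon}\sum_{i=1}^nY_iK\Big(\frac{F(X_i)-F(u)}\varepsilon\Big),\qquad f_n(u)=\frac1{n\varepsilon}\sum_{i=1}^nK\Big(\frac{F(X_i)-F(u)}\varepsilon\Big).$$

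**This result is false as printed.** Take $Y\equiv1$, a smooth compactly supported kernel, and $\varepsilon=n^{-1/4}$. All the hypotheses of the lemma hold. Then $M_n$ is a Riemann sum equal to $1+O(1/(n\varepsilon))$, whereas $M_n^{**}=f_n$ has fluctuations of order $(n\varepsilon)^{-1/2}$.

We show that the term missing from (1.3) is $m(u)[f_n(u)-1]$. As a consequence, $s(u)$ must be replaced in (1.1) and (1.2) by $\sigma^2(u)=\operatorname{Var}(Y\mid X=u)$. The precise conditions are given in Sections 2 and 3.

The proof of the corrected equivalence rests on one observation. If the ordered values of $F(X_i)$ are moved linearly to the points $i/n$, they remain ordered along the way. A single summation by parts therefore removes the supremum over $u$, and Kolmogorov's inequality bounds what is left. This replaces Johnston's third-order Taylor expansions, his truncation of the responses, and his integration by parts against the bivariate empirical process.

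The correct pointwise variance is known from Yang (1981) and Stute (1984), and Johnston himself remarks that his variance disagrees with Yang's. The closest work is Stute's, which linearizes $M_n$ at a fixed point; Theorem 2.1 is a uniform counterpart with a rate. The use of conditional independence and partial sums of concomitants goes back to Bhattacharya (1974). Bounding a kernel estimate through the variation of the kernel goes back to Nadaraya (1965). The proof of Theorem 3.2 follows the Gaussian approximation scheme of Bickel and Rosenblatt (1973). For related confidence bands, see Johnston (1982), Bjerve, Doksum and Yandell (1985), and Liu and Wu (2010), the last of which uses the same moment condition as ours. Our corrections concern the 1979 report; we have not examined the text of the 1982 article.

## 2. Asymptotic Comparison of $M_n$ and $M_n^{**}$.

Let $M_n^*(u)$ be $M_n(u)$ with $F(u)$ in place of $F_n(u)$. Johnston's Lemma 2.1 consists of the two assertions

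$$(n\varepsilon\log n)^{1/2}\sup_{a\le u\le b}|M_n^*(u)-M_n(u)|\xrightarrow{P}0,\tag{2.1}$$

$$(n\varepsilon\log n)^{1/2}\sup_{a\le u\le b}|M_n^{**}(u)-M_n^*(u)|\xrightarrow{P}0.\tag{2.2}$$

His appendix treats (2.1) and omits the proof of (2.2).

Let $g(t)$ and $\rho(t)$ be the conditional mean and standard deviation of $Y$ given $F(X)=t$. We use the versions $m=g\circ F$ and $\sigma=\rho\circ F$, and write $V$ for total variation. Our kernel condition is the following.

**(K)** $K$ vanishes outside an interval $[-A,A]$, $\int K=1$, and $K$ is absolutely continuous on $\mathbb R$ with $V(K')<\infty$.

**Theorem 2.1.** *Assume (K), $EY^2<\infty$, $g$ Lipschitz on $[0,1]$, $\varepsilon\to0$ and $n\varepsilon^2\to\infty$. Put $r_n=n^{-1/2}+(n\varepsilon^2)^{-1}$. Then, both for $\widetilde M_n=M_n$ and for $\widetilde M_n=M_n^*$,*

$$\sup_{a\le u\le b}\big|\widetilde M_n(u)-M_n^{**}(u)+m(u)[f_n(u)-1]\big|=O_p(r_n).\tag{2.3}$$

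*Moreover,*

$$\sup_{a\le u\le b}\big|\widetilde M_n(u)-M_n^{**}(u)/f_n(u)\big|=O_p(r_n).\tag{2.4}$$

In place of a second moment, Johnston imposes a condition on $\tau(y)=E[|Y|1\{|Y|>y\}]$.

**(J)** $E|Y|<\infty$, and there are $a_n\to\infty$ with $a_n^2\log n/(n\varepsilon^3)\to0$ and $n^{1/2}\tau(a_n)\to0$.

**Corollary 2.2.** *Assume (K), (J), $g$ Lipschitz on $[0,1]$ and $\varepsilon\log n\to0$. Then Theorem 2.1 applies, and $(n\varepsilon\log n)^{1/2}r_n\to0$. Consequently:*

*(i) (2.1) holds.*

*(ii) (2.2) and (1.3) hold when $M_n^{**}$ is replaced by $M_n^{**}-m(f_n-1)$, or by Watson's (1964) ratio estimate $M_n^{**}/f_n$.*

*(iii) As printed, each of (2.2) and (1.3) holds if and only if $m=0$ on $[a,b]$.*

The proofs are in the Appendix.

Two of these hypotheses are tacit in Johnston's report. He needs $\varepsilon\log n\to0$ for the first term of his inequality (A1). He also applies Taylor's theorem to $K$ across the ends of its support, so $K$ cannot jump there. Examples A2 and A3 below show that (2.1) can fail if either condition is dropped.

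With these two conditions understood, Corollary 2.2 covers every case of his lemma. It does not need his second and third derivatives of $K$, his second derivative of $g$, or his bound on $E[|Y|\mid X]$. Nor does it need the condition $n\varepsilon^{7/2}/\log n\to\infty$ used in his proof.

## 3. Applications.

In this section we assume (K), $\int zK(z)\,dz=0$, and that $g$ has a bounded second derivative on $[0,1]$. Johnston takes the further conditions for his limit laws from his dissertation without listing them. We state ours explicitly and do not claim that they coincide with his.

**Theorem 3.1.** *Assume (J) and $n\varepsilon^5\to0$. If $u\in[a,b]$ and $\rho$ is continuous at $F(u)$, then (1.2) holds with $\sigma^2(u)$ in place of $s(u)$.*

*Proof.* Here $a_n=o(n^{1/5})$. Hence $\tau(y)=O(y^{-5/2})$, and $E|Y|^3=2\int_0^\infty y\tau(y)\,dy<\infty$. By (2.3) and Corollary 2.2,

$$(n\varepsilon)^{1/2}[M_n(u)-m(u)]=(n\varepsilon)^{-1/2}\sum_i\xi_i+o_p(1),\qquad \xi_i=[Y_i-m(u)]K\Big(\frac{F(X_i)-F(u)}\varepsilon\Big).$$

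The $\xi_i$ are i.i.d., with $E\xi_i=O(\varepsilon^3)$, $E\xi_i^2=\varepsilon[\kappa\sigma^2(u)+o(1)]$ and $E|\xi_i|^3=O(1)$. So the normalized sum has mean $O((n\varepsilon^5)^{1/2})\to0$ and variance tending to $\kappa\sigma^2(u)$. The third absolute moments of its terms total $O((n\varepsilon^3)^{-1/2})\to0$, and Lyapunov's theorem applies. □

**Theorem 3.2.** *Let $\varepsilon=n^{-\delta}$ with $\frac15<\delta<\frac12$, and let $E|Y|^p<\infty$ for some $p>2/(1-\delta)$. Suppose $\rho$ is positive and Lipschitz on a neighbourhood of $[F(a),F(b)]$. Then (1.1) holds with $\sigma^2(u)$ in place of $s(u)$, where*

$$d_n=(2\delta\log n)^{1/2}+(2\delta\log n)^{-1/2}\log\frac{[F(b)-F(a)]\lambda^{1/2}}{2\pi},\qquad\lambda=\kappa^{-1}\int (K')^2 .$$

The proof is in the Appendix. Under (J) the moment condition is automatic, since then $\delta<\frac13$ and, as shown above, $E|Y|^3<\infty$.

It follows that the band

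$$M_n(u)\pm\sigma(u)\Big(\frac\kappa{n\varepsilon}\Big)^{1/2}\Big[d_n+\frac{\log2-\log|\log(1-\alpha)|}{(2\delta\log n)^{1/2}}\Big]$$

covers $m$ on $[a,b]$ with probability tending to $1-\alpha$. Using $s(u)^{1/2}=[\sigma^2(u)+m^2(u)]^{1/2}$ in place of $\sigma(u)$ widens the band wherever $m(u)\ne0$.

## APPENDIX

### Proof of Theorem 2.1.

For real $c_1,\dots,c_n$ write $\|c_i\|=\max_{j\le n}|c_1+\dots+c_j|$. Summation by parts gives

$$\Big|\sum_{i=1}^n c_i\beta_i\Big|\le\|c_i\|\sum_{j=1}^n|\beta_j-\beta_{j+1}|\qquad(\beta_{n+1}=0).\tag{A.1}$$

If $\beta_i=\phi(z_i)$, with $z_1\le\dots\le z_n$ and $\phi$ of bounded support, the last sum is at most $V(\phi)$. We also use the elementary bound for Riemann sums,

$$\Big|\sum_{i=1}^n\phi(i/n)-n\int_0^1\phi\Big|\le V(\phi).\tag{A.2}$$

**A1. Lemma.** *Assume (K). If $x_1\le\dots\le x_n$ and $y_1\le\dots\le y_n$, then*

$$\Big|\sum_ic_i[K(y_i)-K(x_i)]\Big|\le V(K')\,\|c_i(y_i-x_i)\|.$$

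*Proof.* The sum equals

$$\int_0^1\sum_ic_i(y_i-x_i)\,K'\big((1-\theta)x_i+\theta y_i\big)\,d\theta.$$

For each $\theta$ the arguments of $K'$ are nondecreasing in $i$, so (A.1) applies. □

Let $U_1<\dots<U_n$ be the ordered values of the $F(X_i)$, and put $e_i=Y_{[i:n]}-g(U_i)$. Given $X_1,\dots,X_n$ the ordering is fixed, so the $e_i$ are conditionally independent, with means $0$ and variances $\rho^2(U_i)$. Let $D=\sup|F_n-F|$. Then $|U_i-i/n|\le D$ and $D=O_p(n^{-1/2})$. In particular, $2D\le\varepsilon$ with probability tending to one.

Put $t=F(u)$. Put $v=F_n(u)$ if $\widetilde M_n=M_n$, and $v=t$ if $\widetilde M_n=M_n^*$; in both cases $|v-t|\le D$. Set

$$x_i=\frac{U_i-t}\varepsilon,\qquad y_i=\frac{i/n-v}\varepsilon,\qquad w_i=K(y_i)-K(x_i).$$

Then

$$n\varepsilon[\widetilde M_n(u)-M_n^{**}(u)]=\sum_ie_iw_i+\sum_i[g(U_i)-g(t)]w_i+m(u)\sum_iw_i.\tag{A.3}$$

All the bounds below are uniform in $u\in[a,b]$.

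*First sum.* Since $\varepsilon(y_i-x_i)=(i/n-U_i)+(t-v)$, Lemma A1 gives

$$\Big|\sum_ie_iw_i\Big|\le\varepsilon^{-1}V(K')\big\{\|e_i(i/n-U_i)\|+D\|e_i\|\big\}.$$

The right side does not involve $u$. Let $S^2=\sum_i\rho^2(U_i)$, so that $ES^2\le nEY^2$ and $DS=O_p(1)$. By Kolmogorov's inequality, applied given the $X_i$, each term in braces exceeds $xDS$ with probability at most $x^{-2}$. The first sum is therefore $O_p(1/\varepsilon)$.

*Second sum.* Suppose $2D\le\varepsilon$, so that $|y_i-x_i|\le2D/\varepsilon\le1$. Then $K(x_i)=K(y_i)=0$ unless $|x_i|,|y_i|\le A+1$. The $y_i$ have spacing $1/(n\varepsilon)$, so this leaves $O(n\varepsilon)$ indices. For each of them, $g(U_i)-g(t)=O(\varepsilon)$ and $w_i=O(D/\varepsilon)$. The second sum is therefore $O(n\varepsilon D)$.

*Third sum.* For large $n$ and $2D\le\varepsilon$ we have $[v-A\varepsilon,v+A\varepsilon]\subset(0,1)$. So (A.2) gives $\sum_iK(y_i)=n\varepsilon+O(1)$, and

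$$\sum_iw_i=n\varepsilon[1-f_n(u)]+O(1).\tag{A.4}$$

Dividing (A.3) by $n\varepsilon$ proves (2.3).

For (2.4), put

$$R=M_n^{**}-mf_n=(n\varepsilon)^{-1}\sum_i[e_i+g(U_i)-g(t)]K(x_i).$$

By (A.1), the bound $\|e_i\|=O_p(n^{1/2})$ and the count of indices above, $R=O_p(n^{-1/2}\varepsilon^{-1}+\varepsilon)$. By (A.4) and the same count, $f_n-1=O_p(n^{-1/2}\varepsilon^{-1})=o_p(1)$. Hence

$$M_n^{**}/f_n=m+R/f_n=m+R+O_p(r_n).$$

Since (2.3) says that $\widetilde M_n=m+R+O_p(r_n)$, this proves (2.4). □

### Proof of Corollary 2.2.

Since $a_n\to\infty$, (J) gives $n\varepsilon^3/\log n\to\infty$. Thus $n\varepsilon^2\to\infty$, and

$$(n\varepsilon\log n)^{1/2}r_n=(\varepsilon\log n)^{1/2}+\Big(\frac{\log n}{n\varepsilon^3}\Big)^{1/2}\to0 .$$

Also $a_n=o(n^{1/2}/\log^2n)$. Taking $n=4^k$ gives $\tau(2^k/k^2)\le2^{-k}$ for large $k$. The integral of $\tau$ from $2^k/k^2$ to $2^{k+1}/(k+1)^2$ is then at most $2/k^2$, so $EY^2=\int_0^\infty\tau<\infty$.

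Theorem 2.1 now gives (i), (ii) and the "if" part of (iii).

For the converse, fix $u\in[a,b]$. For large $n$, $(n\varepsilon)^{1/2}[f_n(u)-1]$ is a sum of i.i.d. centred terms, each $O((n\varepsilon)^{-1/2})$, with total variance $\kappa-\varepsilon$. It therefore converges in law to $N(0,\kappa)$. By (2.3),

$$(n\varepsilon)^{1/2}[\widetilde M_n(u)-M_n^{**}(u)]\xrightarrow{L}N(0,\kappa m^2(u)).$$

This contradicts (2.2) and (1.3) if $m(u)\neq0$. □

### Proof of Theorem 3.2.

We use two published results, neither of which was needed above.

**(S)** (Sakhanenko (1985); see also Shao (1995).) Let $p>2$, and let $\xi_1,\dots,\xi_n$ be independent and centred, with finite $p$-th moments. They can be realized together with independent centred normal variables $\eta_i$ of the same variances so that $E\|\xi_i-\eta_i\|^p\le C_p\sum_iE|\xi_i|^p$, where $C_p$ depends only on $p$.

**(G)** (Bickel and Rosenblatt (1973), Appendix; see also Leadbetter, Lindgren and Rootzén (1983).) Let $Z$ be a centred stationary Gaussian process with continuous paths. Suppose its covariance $C$ has bounded support, and $C(h)=1-\lambda h^2/2+o(h^2)$ as $h\to0$, with $\lambda>0$. Put $\gamma=(2\log T)^{1/2}$. Then, as $T\to\infty$,

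$$P\Big\{\gamma\Big[\sup_{[0,T]}|Z|-\gamma\Big]-\log\frac{\lambda^{1/2}}{2\pi}\le x\Big\}\to e^{-2e^{-x}}.$$

Keep the earlier notation, with $v=F_n(u)$. With probability tending to one,

$$D\le n^{-1/2}\log n\qquad\text{and}\qquad\sum_iE\big[|e_i|^p\mid X_1,\dots,X_n\big]\le n\log n.$$

It suffices to prove the limit conditionally, along an arbitrary sequence of designs $(X_1,\dots,X_n)$ satisfying these inequalities. The convergence is then uniform over such designs and can be integrated.

Fix such a sequence. Write $\approx$ when two expressions differ, uniformly in $u$, by $O_p(n^{-c}(n\varepsilon)^{1/2})$ for some $c>0$. We have

$$n\varepsilon M_n(u)=\sum_ig(U_i)K(y_i)+\sum_ie_iK(y_i).$$

In the first sum, replace $g(U_i)$ by $g(i/n)$ and use (A.2). This gives

$$\sum_ig(U_i)K(y_i)=n\varepsilon\int g(v+\varepsilon z)K(z)\,dz+O(n\varepsilon D+1)=n\varepsilon\,m(u)+O(n\varepsilon^3+n\varepsilon D+1).$$

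Since $\delta>\frac15$, this is $\approx n\varepsilon\,m(u)$.

For the second sum, apply (S) to the $e_i$. On an enlarged space the normal variables can be written as $\rho(U_i)\zeta_i$, where $\zeta_i=W(i)-W(i-1)$ and $W$ is a two-sided Brownian motion. Then

$$\begin{aligned}\sum_ie_iK(y_i)&\approx\sum_i\rho(U_i)\zeta_iK(y_i)\\&\approx\rho(t)\sum_i\zeta_iK(y_i)=-\rho(t)\int W(\lfloor nv+n\varepsilon z\rfloor)K'(z)\,dz\\&\approx-\rho(t)\int W(nt+n\varepsilon z)K'(z)\,dz.\end{aligned}$$

The equality follows from $K(y_i)=-\int1\{y_i\le z\}K'(z)\,dz$. The three approximations are justified as follows.

1. By (A.1) and (S), the first error is $O_p((n\log n)^{1/p})$, and $1/p<(1-\delta)/2$.

2. Apply (A.1) with $\beta_i=[\rho(U_i)-\rho(t)]K(y_i)$. For large $n$, only indices with $|y_i|\le A+1$ contribute to $\sum_j|\beta_j-\beta_{j+1}|$. On these indices the first factor has supremum and variation $O(\varepsilon)$, and the second has supremum and variation $O(1)$. The error is therefore $O(\varepsilon)\|\zeta_i\|=O_p(\varepsilon n^{1/2})$.

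3. For $|z|\le A$, the two arguments of $W$ lie in $[0,n]$ and differ by at most $n^{1/2}\log n+1$. By scaling and Lévy's modulus of continuity, the error is $O_p(n^{1/4}\log n)$, and $\frac14<(1-\delta)/2$.

Let $B(x)=(n\varepsilon)^{-1/2}W(n\varepsilon x)$, again a Brownian motion, and put

$$Z(x)=-\kappa^{-1/2}\int B(x+z)K'(z)\,dz=\kappa^{-1/2}\int K(z-x)\,dB(z).$$

Since $\sigma$ is bounded away from zero on $[a,b]$, we have shown that, for some $c>0$,

$$\sup_{a\le u\le b}\Big|\frac{(n\varepsilon)^{1/2}[M_n(u)-m(u)]}{\kappa^{1/2}\sigma(u)}-Z\Big(\frac{F(u)}\varepsilon\Big)\Big|=O_p(n^{-c}).$$

The process $Z$ is continuous, stationary and Gaussian, and its law does not depend on $n$. Its covariance vanishes for $|h|>2A$, and

$$1-C(h)=(2\kappa)^{-1}\int[K(z+h)-K(z)]^2dz\sim\lambda h^2/2\qquad(h\to0).$$

Apply (G) with $T=[F(b)-F(a)]n^\delta$. Then $\gamma\sim(2\delta\log n)^{1/2}$ and

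$$\gamma+\gamma^{-1}\log\frac{\lambda^{1/2}}{2\pi}=d_n+O((\log n)^{-3/2}),$$

which gives the theorem. □

### The two tacit conditions.

In both examples $X$ is uniform on $[0,1]$ and $[a,b]=[\frac14,\frac34]$.

**A2. Example.** Let $Y=X$, let $K$ be smooth and satisfy (K), and take $\varepsilon=1/\log n$ and $a_n=\log n$. Johnston's printed hypotheses hold. Put

$$H(v)=(n\varepsilon)^{-1}\sum_iU_iK((i/n-v)/\varepsilon).$$

Replacing $U_i$ by $i/n$ in $H'$ and using (A.2) gives $H'(v)=1+O(D/\varepsilon+1/(n\varepsilon^2))$, uniformly on compact subsets of $(0,1)$. Hence

$$M_n(u)-M_n^*(u)=H(F_n(u))-H(u)=[F_n(u)-u][1+o_p(1)].$$

Since $(n\varepsilon\log n)^{1/2}=n^{1/2}$, (2.1) fails.

**A3. Example.** Let $K$ be the indicator of $[-\frac12,\frac12]$, and let $n_k=2^{5^k}$ for $k\ge1$. Let $Y$ be independent of $X$, equal to $n_k^{3/8}$ with probability $1/n_k$ for each $k$, and $0$ otherwise. Then $\tau(y)=O(y^{-5/3})$ and $\tau(n_k^{1/9})=O(n_k^{-5/8})$.

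Take $(\varepsilon,a_n)=(n^{-1/4},n^{1/9})$ if $n$ is one of the $n_k$, and $(\varepsilon,a_n)=(n^{-1/10},n^{1/3})$ otherwise. Then $\varepsilon\log n\to0$, and Johnston's hypotheses hold if smoothness of $K$ is required only within its support.

Let $n=n_k$, so that $n\varepsilon$ is not an integer. Then $M_n^*$ has a jump of size $Y_{[i:n]}/(n\varepsilon)$ at $u=i/n+\varepsilon/2$ whenever this point lies in $(a,b)$. Almost surely $M_n$ is continuous at all these points, since it jumps only at the $X_j$. With probability tending to $1-e^{-1/2}$, one of the jumps has size $n^{3/8}/(n\varepsilon)=(n\varepsilon)^{-1/2}$. The left side of (2.1) is then at least $\frac12(\log n)^{1/2}$, so (2.1) fails.
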